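# Nonparametric autoregression from β-mixing data on a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric regression is studied for exponentially β-mixing data whose covariate consists of $d$ consecutive values of a time series and lies on a $d^*$-dimensional manifold. It is shown that these two assumptions restrict each other. On a compact real-analytic manifold they force the design to be discrete, and a $(p,C)$-smooth regression function can be estimated polynomially faster than at the rate $n^{-2p/(2p+d^*)}$ known from independent data. If the mixing coefficients decay like $e^{-cs}$, then $p$ is replaced by $p+cd^*/(2h)$, where $h$ is an entropy of the manifold. A lower bound on algebraic manifolds shows that this exponent cannot be improved. On infinitely differentiable manifolds continuous designs are possible, and their smallest possible mixing coefficients are determined.

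*AMS classification:* Primary 62G08; secondary 62M10, 60G10.

*Key words and phrases:* autoregression, β-mixing, dimension reduction, manifold, minimax lower bound, rate of convergence.

## 1 Introduction

High-dimensional data are often believed to lie on a set of small dimension, and this is a standard explanation for the success of deep neural networks. It can be made precise in nonparametric regression. There one observes pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each distributed like an $\mathbb R^d\times\mathbb R$-valued pair $(X,Y)$. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
We use the usual smoothness condition.

**Definition 1.** Let $p,C>0$ and let $q$ be the largest integer strictly below $p$. We call $m:\mathbb R^d\to\mathbb R$ *$(p,C)$-smooth* if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $p-q$ and constant $C$.

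For independent data the best rate under this condition is $n^{-2p/(2p+d)}$ (Stone (1982)). When $X$ lies on a manifold, the dimension of the manifold takes the place of $d$.

**Definition 2.** **a)** A compact set $\mathcal M\subset\mathbb R^d$ is a *$d^*$-dimensional Lipschitz-manifold* if it is the union of finitely many relatively open subsets $\psi((0,1)^{d^*})$, where the maps $\psi:[0,1]^{d^*}\to\mathbb R^d$ are bi-Lipschitz.

**b)** An *analytic manifold* is an embedded real-analytic submanifold of a Euclidean space, without boundary and not necessarily connected.

Throughout, $1\le d^*<d$. Compact $C^\infty$ submanifolds without boundary are Lipschitz-manifolds. Subdividing $[0,1]^{d^*}$ shows that for $K\ge1$
$$\text{at most } c\cdot K^{d^*} \text{ cubes of a grid of side length } 1/K \text{ meet } \mathcal M. \tag{1}$$

Dependence is measured as follows.

**Definition 3.** Let $\beta(U,V)$ be the total variation distance between $\mathbf P_{(U,V)}$ and $\mathbf P_U\otimes\mathbf P_V$, and put
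$$\beta_s(V_1,V_2,\dots)=\sup_{k\in\mathbb N}\beta\big((V_1,\dots,V_k),V_{k+s}\big).$$
The sequence $V_1,V_2,\dots$ is *β-mixing* if these numbers tend to zero as $s\to\infty$.

Consider the following assumptions.

- **(A1)** $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ have the same distribution, and $|Y|\le L$.
- **(A2)** $X\in\mathcal M$ a.s. for a $d^*$-dimensional Lipschitz-manifold $\mathcal M$.
- **(A3)** $m$ has a $(p,C)$-smooth version.
- **(A4)** $\beta_s((X_1,Y_1),(X_2,Y_2),\dots)\le c_1e^{-c_2s}$ for all $s\in\mathbb N$, where $c_1,c_2>0$.

Under these assumptions, and more generally for subgaussian $Y$, Kohler, Krzyżak and Molinero Römer (2026) proved that an over-parametrized network learned by gradient descent satisfies
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c(\epsilon)\cdot n^{-\frac{2p}{2p+d^*}+\epsilon}\qquad(\epsilon>0). \tag{2}$$

The most familiar source of dependent covariates of large dimension is a window moving along a time series:

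- **(A5)** $X_t=(Z_t,\dots,Z_{t+d-1})$ for real random variables $Z_1,Z_2,\dots$

The main example is autoregression, $Y_t=Z_{t+d}$, where (A2) already makes $Y$ bounded. In this article we ask which time series satisfy both (A2) and (A4), and whether the exponent in (2) is optimal for them. Lower bounds for independent data do not settle this, since overlapping windows are not independent. The answer involves the number of places to which a window can move without leaving $\mathcal M$.

**Definition 4.** For $x,y\in\mathcal M$ write $x\to y$ if $(x^{(2)},\dots,x^{(d)})=(y^{(1)},\dots,y^{(d-1)})$. Let $R_s(\mathcal M)$ be the supremum over $x\in\mathcal M$ of the number of endpoints $x_s$ of chains $x\to x_1\to\dots\to x_s$ in $\mathcal M$. The *branching entropy* of $\mathcal M$ is
$$h(\mathcal M)=\limsup_{s\to\infty}\frac1s\log\max\{R_s(\mathcal M),1\}\in[0,\infty].$$

We obtain three results.

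First, under (A1)–(A5) there is an estimate which satisfies (2) with $p$ replaced by
$$p_*=p+\frac{c_2\cdot d^*}{2\cdot h(\mathcal M)}, \tag{3}$$
and this formula cannot be improved. So the constant $c_2$, which usually affects only constants and logarithmic factors, enters the exponent.

Second, $h(\mathcal M)$ is finite for every compact analytic manifold. Hence the exponent in (2) is not optimal on any of them. The reason is that β-mixing lag vectors on such a manifold must have a discrete distribution.

Third, this rigidity disappears on $C^\infty$ manifolds. There a series with a marginal density can be exponentially β-mixing. Its coefficients are at least $1-s(d^*-1)/(d-1)$, and this bound is sharp.

### 1.1 Discussion of related results

Regression on manifolds was studied for local polynomials by Bickel and Li (2007), and for least squares network estimates by Kohler, Langer and Reif (2023) and Jiao et al. (2023). Padilla et al. (2024) combine a manifold assumption with β-mixing in a temporal-spatial model. The work closest to ours is the paper containing (2). For independent data, Kohler, Molinero Römer and Krzyżak (2026) replace its factor $n^\epsilon$ by a power of $\log n$, using pruned networks. For $(p,C)$-smooth functions none of these results goes beyond the exponent $2p/(2p+d^*)$. Lower bounds for autoregression such as those of Kurisu, Fukami and Koike (2025) use innovations with a density, so their lag vectors are not confined to a manifold of smaller dimension. We know of no earlier study of the optimal rate under (A1)–(A5).

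Lag vectors on manifolds go back to the embedding theorem of Takens (1981) for deterministic systems. It is well known that deterministic dynamics or discrete innovations can destroy mixing. The classical example is due to Andrews (1984), and such examples motivated the weaker coefficients of Dedecker and Prieur (2005). In the opposite direction, Mokkadem (1990) used algebraic geometry to prove mixing of polynomial autoregressions. We assume no model equation, and derive the obstruction from the manifold.

Several of our tools are borrowed. Inequality (5) is a version of the counting bound for mixing times (Levin and Peres (2017), Section 7.1), and $h(\mathcal M)$ resembles the preimage entropy of Hurley (1995). The proof of Theorem 3 a) uses the dimension gained per time step, an idea which underlies mean dimension (Gromov (1999)) and the information dimension rate (Geiger and Koch (2019)). The upper bound uses thinning as in Barrera and Gobet (2021) and a sample compression argument (Littlestone and Warmuth (1986)). The lower bound uses the method of Assouad (1983) and the backward construction of Loynes (1962).

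### 1.2 Notation

The letter $c$ denotes positive constants which may change from line to line and do not depend on $n$. The symbols $c_1,c_2$ always refer to (A4). We write $|A|$ for the cardinality of a set, $z_+=\max\{z,0\}$, $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The mass outside the $k$ heaviest atoms of the design is
$$T(k)=1-\sup_{|A|\le k}\mathbf P\{X_1\in A\}.$$

### 1.3 Outline

The estimate is defined in Section 2. Section 3 states the results, and Section 4 contains their proofs.

## 2 Definition of the estimate

The estimate averages at frequently repeated design points and hands the remaining data to a base estimate.

A *base estimate* is a sequence $(g_j)_{j\ge0}$ of possibly randomized estimates with values in $[-L,L]$ and the following property. For each $\epsilon>0$ there is a constant $c_3$ such that
$$\mathbf E\int|g_j(x)-m(x)|^2\,\mathbf P_{\tilde X}(dx)\le c_3\cdot(j+1)^{-\frac{2p}{2p+d^*}+\epsilon} \tag{4}$$
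whenever $g_j$ is computed from $j$ independent copies of a pair $(\tilde X,\tilde Y)$ with values in $\mathcal M\times[-L,L]$ and regression function $m$.

For example, set $g_0=0$. For $j\ge1$ fit a polynomial of degree $q$ by least squares on each cube of a grid of side length $j^{-1/(2p+d^*)}$, and truncate at $\pm L$. By Theorem 11.3 in Györfi et al. (2002), truncated least squares in a linear space of dimension $D$ has expected $L_2$ error at most $cL^2D(1+\log j)/j$ plus eight times the smallest $L_2$ error in that space. So (4) follows from (1) and Taylor's theorem, and $c_3$ depends on $m$ only through $p$ and $C$.

Let $\gamma=d^*/(2p+d^*)$, $N_n=\lceil(\log n)^2\rceil$ and $n'=\lfloor n/(2N_n)\rfloor$. We assume $n\ge3$ and $n'\ge1$, and use only the observations
$$(\bar X_i,\bar Y_i)=(X_{iN_n},Y_{iN_n})\qquad(i=1,\dots,2n').$$

Let $A_k$ consist of the $k$ most frequent values among $\bar X_1,\dots,\bar X_{n'}$, or of all values if there are fewer than $k$. Ties are broken by first occurrence. Set
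$$n_k=|\{i\le n':\bar X_i\notin A_k\}|,\qquad \hat k=\min\{k\in\mathbb N: k\ge n_k^\gamma\},\qquad \hat A=A_{\hat k}.$$

For $x\in\hat A$, let $m_n(x)$ be the mean of those $\bar Y_i$ with $i>n'$ and $\bar X_i=x$, and zero if there are none. Outside $\hat A$, let $m_n$ be the base estimate computed from the pairs with $i>n'$ and $\bar X_i\notin\hat A$. The construction does not require knowledge of $c_1$, $c_2$ or $h(\mathcal M)$.

## 3 Main results

Our first theorem concerns the rate of convergence. We read $p_*$ as $p$ if $h(\mathcal M)=\infty$, and $2p_*/(2p_*+d^*)$ as $1$ if $h(\mathcal M)=0$.

**Theorem 1.** Let $p_*$ be given by (3).

**a)** Assume (A1)–(A5) and let $m_n$ be the estimate of Section 2. Then for every $\epsilon>0$
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\cdot n^{-\frac{2p_*}{2p_*+d^*}+\epsilon}.$$
For the piecewise polynomial base estimate, $c$ depends only on $\epsilon,\mathcal M,p,C,L,c_1,c_2$.

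**b)** Let $p,c_2,\epsilon>0$, let $d\ge2d^*$ and let $b\ge2$ be even. There are constants $L,C,c_1,c>0$ and a compact $d^*$-dimensional analytic manifold $\mathcal M\subset\mathbb R^d$ with the following properties. It is a real algebraic set, $h(\mathcal M)=\log b$, and for all large $n$
$$\inf_{\hat m}\ \sup\ \mathbf E\int|\hat m(x)-m(x)|^2\,\mathbf P_X(dx)\ge c\cdot n^{-\frac{2p_*}{2p_*+d^*}-\epsilon}.$$
The infimum is over all estimates. The supremum is over all stationary time series which satisfy (A1)–(A5) with $Y_t=Z_{t+d}$.

The next theorem shows that $p_*>p$ on every compact analytic manifold, and explains the gain. Its last part also covers multivariate series and noncompact manifolds.

**Theorem 2.** **a)** If $\mathcal M\subset\mathbb R^d$ is a compact analytic manifold, then $R_1(\mathcal M)<\infty$ and $h(\mathcal M)<\infty$.

**b)** Let $X_1,X_2,\dots$ be identically distributed, satisfy (A5), and lie a.s. in a compact set $\mathcal M$. If $R_s(\mathcal M)<\infty$, then
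$$\beta(X_1,X_{1+s})\ge T(R_s(\mathcal M)). \tag{5}$$
In particular, if $\mathcal M$ is a compact analytic manifold and the sequence is β-mixing at any rate, then $X_1$ has a discrete distribution.

**c)** Let $Z_1,Z_2,\dots$ be $\mathbb R^k$-valued, and let the vectors $X_t=(Z_t,\dots,Z_{t+l-1})$ be identically distributed. Suppose that $X_1$ has a density with respect to the volume measure of a connected analytic manifold of dimension $d^*$, where $1\le d^*<l$. Then $\beta(X_1,X_{1+s})=1$ for all $s\in\mathbb N$.

Without analyticity only a quantitative obstruction remains.

**Theorem 3.** Set $\rho=(d^*-1)/(d-1)$.

**a)** Let $X_1,X_2,\dots$ be identically distributed, satisfy (A5), and lie a.s. on a $d^*$-dimensional Lipschitz-manifold. If $Z_1$ has a Lebesgue density, then for all $s\in\mathbb N$
$$\beta_s(Z_1,Z_2,\dots)\ge\beta(X_1,Z_{d+s})\ge(1-s\rho)_+.$$
In particular, mixing is impossible for $d^*=1$.

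**b)** Let $2\le d^*<d$ and $\epsilon>0$. There is a stationary series with uniform marginals on $[0,1]$ which satisfies
$$\beta_s(Z_1,Z_2,\dots)\le(1-s\rho)_++\epsilon\qquad(s\in\mathbb N).$$
Its lag vectors lie on a compact $d^*$-dimensional $C^\infty$ manifold without boundary, and (A4) holds for $Y_t=Z_{t+d}$ and suitable $c_1,c_2$.

**Remark 1.** Suppose that the compact manifold $\mathcal M$ is the common zero set of polynomials of degree at most $D$. Then a line meets it in at most $D$ points, so $h(\mathcal M)\le\log D$. The exponent $2p_*/(2p_*+d^*)$ is therefore at least $c_2/(c_2+\log D)$, whatever $p$, $d$ and $d^*$ are. On the unit sphere, $x\to y$ forces $y^{(d)}=\pm x^{(1)}$. Hence $R_s\le2^d$, and the rate is $n^{-1+\epsilon}$.

**Remark 2.** The bound (2) is stated for a single distribution. For independent bounded data, however, its proof uses the distribution only through $\mathcal M$, $L$ and $m$. So the network learned by gradient descent, truncated at $\pm L$, can also serve as the base estimate. Our theorems do not depend on this observation.

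**Remark 3.** Letting $b\to\infty$ in Theorem 1 b) shows that the exponent in (2) is the best one valid for all manifolds, even in autoregression. Theorem 1 b) proves sharpness of the formula (3), with a manifold that depends on $\epsilon$. It does not determine the minimax rate of each individual manifold, and it leaves the case $d<2d^*$ open.

**Remark 4.** The faster rate reflects how restrictive the model is. In the setting of Theorem 2 c), a β-mixing series gains at least one dimension per lag. The manifold assumption can then reduce the dimension of the single observations, but not the number of lags. For continuous designs of smaller dimension, β-mixing has to be replaced by a weaker condition.

## 4 Proofs

We first prove Theorems 2 and 3. Then we construct the manifold and the time series for the lower bound. Theorem 1 is proved in the last subsection.

### 4.1 Lag vectors on analytic manifolds

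**Proof of Theorem 2.** **a)** Each $x\in\mathcal M$ lies in an open cube on which $\mathcal M$ is the zero set of one analytic function $F$, namely the sum of squares of local defining functions.

Fix a line, and let $O$ be the interior, relative to the line, of its intersection with $\mathcal M$. A limit point of $O$ belongs to $\mathcal M$, and by the identity theorem applied to $F$ it belongs to $O$. So $O$ is open and closed in the line. As $\mathcal M$ is bounded, $O$ is empty.

Consequently, for each $x\in\mathcal M$ some derivative $\partial^jF/\partial(x^{(d)})^j$ is nonzero at $x$, and hence on a smaller cube around $x$. By Rolle's theorem, any line parallel to the last axis meets $\mathcal M$ in at most $j$ points of this cube. Finitely many such cubes cover $\mathcal M$, so $R_1(\mathcal M)<\infty$. Finally, $R_s(\mathcal M)\le R_1(\mathcal M)^s$.

**b)** Let $\Gamma$ be the set of pairs $(x,y)$ joined by a chain of $s$ steps in $\mathcal M$. It is compact, and $(X_1,X_{1+s})\in\Gamma$ a.s. Each section $\{y:(x,y)\in\Gamma\}$ has at most $R_s(\mathcal M)$ elements. By Fubini's theorem, the product of the marginals gives $\Gamma$ a mass of at most $1-T(R_s(\mathcal M))$. This proves (5). The last assertion follows from a), because $T(k)$ is at least the mass of the nonatomic part of the distribution.

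**c)** For $1\le i\le j\le l$, let $r(i,j)$ be the maximal rank, on the manifold, of the projection onto the blocks $i,\dots,j$. The manifold is connected and analytic, so all these ranks are attained on an open subset $\mathcal M_0$ whose complement has volume zero.

By the constant rank theorem and Fubini's theorem, the law of $(Z_i,\dots,Z_j)$ is carried by countably many submanifolds of dimension $r(i,j)$, and it vanishes on null sets of the $r(i,j)$-dimensional Hausdorff measure. So this law determines $r(i,j)$. As the $X_t$ are identically distributed, we may write $r(i,j)=r_{j-i+1}$. Put $r_0=0$.

Regard the coordinates as linear functionals on the tangent space at a point of $\mathcal M_0$. Block $j\ge2$ adds $r_j-r_{j-1}$ dimensions to the span of the blocks $1,\dots,j-1$. It adds $r_{j-1}-r_{j-2}$ dimensions to the smaller span of the blocks $2,\dots,j-1$. Thus the $l$ nonnegative integers $r_j-r_{j-1}$ are nonincreasing. Their sum is $d^*<l$, so $r_{l-1}=r_l=d^*$.

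The projection onto the first $l-1$ blocks is therefore an immersion on $\mathcal M_0$ and has countable fibres there. Define $\Gamma$ as in b), with chains in $\mathcal M_0$ and shifts by one block. It is σ-compact, has countable sections, and contains $(X_1,X_{1+s})$ a.s. Its product measure is zero because $X_1$ has no atoms. □

### 4.2 Lag vectors on Lipschitz-manifolds

**Proof of Theorem 3.** **a)** For $K\in\mathbb N$ let $\hat Z_t=\lfloor KZ_t\rfloor$, and let $H_j=H(\hat Z_1,\dots,\hat Z_j)$ be the Shannon entropy. By (1) we have $H_d\le d^*\log K+c$. Since $Z_1$ is bounded and has a density, $H_1/\log K\to1$ (Rényi (1959)).

The laws of blocks of length at most $d$ are shift invariant, and conditioning reduces entropy. Hence $H_j-H_{j-1}$ is nonincreasing for $j\le d$, and the chain rule gives
$$H(\hat Z_{d+s}\,|\,\hat Z_1,\dots,\hat Z_d)\le s\cdot(H_d-H_{d-1})\le s\cdot\frac{H_d-H_1}{d-1}.$$

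By maximal coupling and Fano's inequality, the entropies of two laws $P,Q$ on $N$ points differ by at most $\mathrm{TV}(P,Q)\log N+\log2$. Apply this to the conditional and the unconditional law of $\hat Z_{d+s}$, and average. We get
$$H_1-s\cdot\frac{H_d-H_1}{d-1}\le\beta(X_1,Z_{d+s})\cdot\log(cK)+\log2.$$
Divide by $\log K$ and let $K\to\infty$.

**b)** Let $0<\delta<1/4$. Let $(\Phi_t)$ be the stationary Markov chain on the integers modulo $d-1$ which advances by one with probability $1-\delta$ and pauses otherwise. Mark the $d^*-1$ residues $i$ with $\lfloor i\rho\rfloor>\lfloor(i-1)\rho\rfloor$.

Start with an independent uniform $Z_0$. If $\Phi$ advances to a marked residue at time $t$, let $Z_t=Z_{t-1}+V_t$ modulo one, where the $V_t$ are independent and uniform on $[\delta,1-\delta]$. We call this a jump. Otherwise let $Z_t=Z_{t-1}$.

The chain $(\Phi_t,Z_t)$ is stationary. In $3(d-1)$ steps every residue can be reached from every residue with at least two jumps. After two or more jumps the conditional density of $Z_t$ is at least $1-4\delta$. So Doeblin's condition holds, which implies (A4).

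Without pauses, the number of jumps in $s$ steps lies in $\{\lfloor s\rho\rfloor,\lceil s\rho\rceil\}$ and has mean $s\rho$. It is therefore zero with probability $(1-s\rho)_+$. With pauses, the probability of no jump is at most $(1-s\rho)_++d\delta$ for $s\le d$, and by monotonicity for all $s$. After a jump the conditional law of the series is within $2\delta$ of the uniform law in total variation. Thus
$$\beta_s(Z_1,Z_2,\dots)\le(1-s\rho)_++(d+2)\delta.$$

It remains to find the manifold. A window contains at most $d^*-1$ jumps, each of size at least $\delta$. Sort the windows by the positions and signs of their jumps. This places $X_t$ in finitely many disjoint compact sets $B$, each contained in a linear subspace $E$ of dimension $d^*$.

For each $B$ choose a unit vector $e\perp E$ and a $C^\infty$ function $\chi:E\to(-\infty,1]$ which equals one on $B$, is negative outside a small neighbourhood of $B$, and has zero as a regular value. The last requirement can be met by Sard's theorem. For $\eta>0$, the set
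$$\{y+te:\ y\in E,\ (t-\eta)^2=\eta^2\chi(y)\}$$
is a compact $C^\infty$ manifold of dimension $d^*$ containing $B$. For small $\eta$ and small neighbourhoods these manifolds are disjoint, and we take their union. □

### 4.3 An algebraic manifold with prescribed branching entropy

Let $d\ge2d^*$, let $b\ge2$ be even, and let $G\ge d$ be an integer. Denote by $f_j$ the Chebyshev polynomial of degree $b^j$, so that $f_j(\cos u)=\cos(b^ju)$. Then $f_0$ is the identity, $f_i\circ f_j=f_{i+j}$, and $f_j$ is even for $j\ge1$. If $|v|=\cosh u$ with $u>0$, then $|f_j(v)|=\cosh(b^ju)$ and $f_j'(v)\ne0$.

Set $J=(2d+1)d^*$. To each *label* $\sigma\in\{0,\dots,J\}$ we attach the number
$$a_\sigma=\cosh\Big(1+\frac{\sigma}{J+1}\Big)$$
and a relation between an old value $w$ and a new value $w'$:
$$\begin{array}{lll}
\textit{erasing}, & \sigma<d^*: & w'=f_G(w),\\
\textit{waiting}, & d^*\le\sigma<J: & w'=-w,\\
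\textit{branching}, & \sigma=J: & f_1(w')=w.
\end{array} \tag{6}$$
Branching will create many design points, and erasing will make the series forget them. Waiting keeps these two operations apart, which prevents singularities.

Call $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$ *admissible* if $\sigma_{i+1}\in\{0,\min\{\sigma_i+1,J\}\}$ for all $i<d$. Let $\mathcal N_{\boldsymbol\sigma}$ be the set of all $z\in\mathbb R^d$ such that, with
$$w_i=a_{\sigma_i}-z_i^2,$$
the pair $(w_{i-d^*},w_i)$ satisfies the relation of $\sigma_i$ for $d^*<i\le d$.

**Lemma 1.** **a)** For admissible $\boldsymbol\sigma$, the set $\mathcal N_{\boldsymbol\sigma}$ is a compact analytic manifold of dimension $d^*$.

**b)** Choose $\Lambda\ge6$ such that all these sets lie in $(-\Lambda/2,\Lambda/2)^d$. Then
$$\mathcal M=\bigcup_{\boldsymbol\sigma\text{ admissible}}(\Lambda\boldsymbol\sigma+\mathcal N_{\boldsymbol\sigma})$$
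is a real algebraic set and a compact analytic manifold, and $h(\mathcal M)=\log b$.

**Proof.** **a)** The equations couple only indices which are congruent modulo $d^*$. So it suffices to show that each residue class $I\subseteq\{1,\dots,d\}$ gives a compact nonsingular curve. Since $d\ge2d^*$, we have $|I|\ge2$.

Let $i^*\in I$ be the predecessor of the first erasing index in $I\setminus\{\min I\}$. If there is no such index, let $i^*=\max I$. In an admissible word no erasing label precedes a branching label, since $J-d^*\ge d$. We can therefore solve (6) backwards and forwards from $v=w_{i^*}$. The equations become
$$z_i^2-a_{\sigma_i}\pm f_{e_i}(a_{\sigma_{i^*}}-z_{i^*}^2)=0\qquad(i\in I\setminus\{i^*\}), \tag{7}$$
with signs and integers $e_i$ determined by $\boldsymbol\sigma$. Put $e_{i^*}=0$. Then $e_i<d\le G$ for $i\le i^*$, and $e_i\ge G$ for $i>i^*$.

Every $v\in[-1,1]$ gives a solution. A neighbour $i$ of $i^*$ in $I$ has $w_i\in\{-v,f_1(v),f_G(v)\}$. The inequalities $v\le a_{\sigma_{i^*}}$ and $w_i\le a_{\sigma_i}$ thus bound $v$ from both sides, and the solution set is compact.

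The pairs $(e_i,\sigma_i)$, $i\in I$, are distinct. Indeed, if $i<j$ and $e_i=e_j$, then all indices $k\in I$ with $i<k\le j$ are waiting. For each of them admissibility gives $\sigma_k=\sigma_{k-d^*}+d^*$, so $\sigma_j>\sigma_i$.

If $z_i=0$, then $|f_{e_i}(v)|=a_{\sigma_i}$, which means
$$|v|=\cosh\Big(b^{-e_i}\Big(1+\frac{\sigma_i}{J+1}\Big)\Big).$$
These numbers are distinct for distinct $i$, since $1\le1+\sigma_i/(J+1)<2\le b$. Hence at most one coordinate $z_i$, $i\in I$, vanishes at any solution.

Equation $i$ of (7) involves only $z_i$ and $z_{i^*}$. Its partial derivatives are $2z_i$ and $\mp2z_{i^*}f_{e_i}'(v)$. The first vanishes for at most one $i$. In that case $z_{i^*}\ne0$ and $|v|>1$, so the second does not vanish. The Jacobian therefore has full rank.

**b)** The union is finite and disjoint, so only the entropy has to be computed. Each coordinate of a point of $\mathcal M$ determines its label and its $w$-value. A chain of $s$ steps thus yields a sequence $w_1,\dots,w_{d+s}$ obeying (6).

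If $w'$ arises from $w$ by $k$ applications of (6), induction shows that
$$f_{k+1}(w')=f_j(w)\quad\text{for some } 1\le j\le(G+1)k+1.$$
Given the starting point, each $w_i$ consequently has at most $c\,s\,b^{s/d^*}$ possible values. The endpoint is determined by its first $d^*$ $w$-values up to a bounded number of possibilities. So $R_s(\mathcal M)\le c\,s^{d^*}b^s$.

Conversely, use only the label $J$, and start from a point whose last $d^*$ $w$-values lie in $(-1,1)$. Each step then offers $b$ different $w$-values in $(-1,1)$. All choices can be recovered from the endpoint by applying $f_1$ repeatedly. Thus $R_s(\mathcal M)\ge b^s$. □

### 4.4 Mixing time series on this manifold

Fix $\theta>0$, set $\lambda=e^{-c_2-2\theta}$, and choose $G\ge d$ so large that
$$\lambda e^\theta+e^{\theta(1-G)}\le e^{-c_2}. \tag{8}$$

For $w\in[-1,1]$ put $\zeta_\sigma(w)=\Lambda\sigma+\sqrt{a_\sigma-w}$. Let $y_1(w)\ge\dots\ge y_b(w)$ be the solutions of $f_1(y)=w$, counted with multiplicity. They lie in $[-1,1]$. For $w\in[0,1]$ we have $-y_b(w)=y_1(w)\ge1/\sqrt2$, and $a_J<4$ gives
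$$\Delta(w):=\zeta_J(y_b(w))-\zeta_J(y_1(w))\ge1/3.$$

Let $\xi_t,U_t$ $(t\in\mathbb Z)$ be independent, with $\xi_t$ Bernoulli with mean $\lambda$ and $U_t$ uniform on $[0,1]$. Let $S_t$ be the minimum of $J$ and the length of the run of ones of $\xi$ ending at time $t$. Blocks of $(S_t)$ are admissible, and $S_t$ is erasing exactly if one of $\xi_{t-d^*+1},\dots,\xi_t$ is zero.

Let $g:\mathbb R^{d^*}\to\mathbb R$ be continuous, vanish outside $[0,1]^{d^*}$, and satisfy $|g|\le1/(6b)$. We consider the recursion
$$W_t=\begin{cases}f_G(W_{t-d^*})&\text{if } S_t \text{ is erasing},\\ -W_{t-d^*}&\text{if } S_t \text{ is waiting},\\ y_{I_t}(W_{t-d^*})&\text{if } S_t \text{ is branching},\end{cases}\qquad\qquad Z_t=\zeta_{S_t}(W_t). \tag{9}$$
The index $I_t$ is generated from $U_t$ and takes the value $i\in\{1,\dots,b\}$ with probability
$$\frac1b+\big(1_{\{i=b\}}-1_{\{i=1\}}\big)\cdot\frac{g(W_{t-d^*},\dots,W_{t-1})}{\Delta(W_{t-d^*})}, \tag{10}$$
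where $0/0=0$. All these probabilities are at least $1/(2b)$.

Finally, define
$$Q_t=\sup_{k\ge0}\sum_{i=t-k+1}^t\big(1-G(1-\xi_i)\big),\qquad D_j=\{w\in[-1,1]:f_j(w)=1\}.$$
Note that $\{1\}=D_0\subset D_1\subset\dots$, and that $Q_t=0$ implies $\xi_t=0$.

**Lemma 2.** Recursion (9) has a stationary solution in which $W_t$ is a function of $(\xi_j,U_j)_{j\le t}$, and
$$Q_t=0\quad\text{implies}\quad W_t=\dots=W_{t+d^*-1}=1. \tag{11}$$
Its lag vectors lie on the manifold $\mathcal M$ of Lemma 1. Moreover, the following holds with constants not depending on $g$.

**a)** $\beta\big((Z_t)_{t\le0},(Z_t)_{t\ge s}\big)\le c\cdot e^{-c_2s}$ for $s\in\mathbb N$.

**b)** $\mathbf P\{W_0\notin D_\ell\}\le c\cdot e^{-c_2d^*\ell}$ for $\ell\in\mathbb N$.

**c)** There are compactly supported $C^\infty$ maps $m_0,\chi:\mathbb R^d\to\mathbb R$ and $\omega:\mathbb R^d\to\mathbb R^{d^*}$, not depending on $g$, such that
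$$m_g(x)=m_0(x)+\lambda\cdot\chi(x)\cdot g(\omega(x))$$
is a version of $\mathbf E\{Z_{d+1}|X_1=x\}$. They satisfy $\chi(X_1)=1_{\{S_d\ge J-1\}}$ and $\omega(X_1)=(W_{d-d^*+1},\dots,W_d)$.

**Proof.** By (8) we have $\mathbf Ee^{\theta Q_0}\le\sum_{k\ge0}e^{-c_2k}$. Also $Q_t=(Q_{t-1}+1-G(1-\xi_t))_+$. Markov's inequality gives
$$\mathbf P\{Q_1>0,\dots,Q_s>0\}\le\mathbf P\Big\{Q_0+\sum_{t=1}^s\big(1-G(1-\xi_t)\big)>0\Big\}\le\frac{e^{-c_2s}}{1-e^{-c_2}}. \tag{12}$$
By stationarity, $Q$ has a.s. arbitrarily early zeros, and $\mathbf P\{Q_0=0\}>0$.

Start the recursion at a zero $t_0$ of $Q$, with $W_{t_0}=\dots=W_{t_0+d^*-1}=1$. We claim that (11) then holds at every later zero $t_1$.

Call $\min\{j:w\in D_j\}$ the depth of $w$. An erasing step turns depth $j$ into $(j-G)_+$, and any other step raises the depth by at most one. Suppose that $W_t\ne1$ for some $t\in\{t_1,\dots,t_1+d^*-1\}$. Take the smallest $k\ge1$ with $W_{t-kd^*}=1$. The depth is positive after each of the $k$ steps leading from $W_{t-kd^*}$ to $W_t$, so each erasing step among them lowers it by exactly $G$.

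The last of these steps is erasing because $\xi_{t_1}=0$. So at most $k-1$ steps raise the depth. Since $Q_{t_1}=0$, the interval $(t-kd^*,t_1]$ contains at least $(k-1)d^*/G$ zeros of $\xi$. So at least $(k-1)/G$ of the steps are erasing. The depth of $W_t$ is thus at most zero, a contradiction.

The solutions started at different zeros of $Q$ are therefore consistent, and together they define the required stationary solution. Its lag vectors lie on $\mathcal M$ by (6) and (9).

**a)** Replace $(\xi_t,U_t)_{t\le0}$ by an independent copy, and denote the resulting processes by $Z'$ and $Q'$. Then $Z'$ has the law of $Z$ and is independent of $(Z_t)_{t\le0}$. If $Q_t=Q_t'=0$ for some $t\ge1$, both labels are zero at time $t$, and by (11) the two series agree from time $t$ on. For $t\ge1$, the process $\max\{Q_t,Q_t'\}$ obeys the same recursion as $Q_t$. As in (12), it has no zero in $\{1,\dots,s\}$ with probability at most $2e^{-c_2s}/(1-e^{-c_2})$. This probability bounds the mixing coefficient.

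**b)** If $Q$ has a zero in $(-d^*\ell,0]$, then $W_0$ arises from the value $1$ in at most $\ell$ steps, so $W_0\in D_\ell$. Now apply (12).

**c)** The intervals $\zeta_\sigma([-1,1])$ are compact and disjoint. On each product of $d$ of them the labels are constant and the $w$-values are polynomials in $x$. Given $X_1$, the label $S_{d+1}$ equals $0$ with probability $1-\lambda$, and $\min\{S_d+1,J\}$ otherwise. By (10), the contribution of $g$ to the conditional mean is the one stated.

The remainder is, on each product, a fixed convex combination of the functions
$$\zeta_\sigma(f_G(w)),\qquad\zeta_\sigma(-w),\qquad\frac1b\sum_{i=1}^b\zeta_J(y_i(w))=\frac1{2\pi\mathrm i\,b}\oint\frac{\zeta_J(z)f_1'(z)}{f_1(z)-w}\,dz$$
of $w=W_{d-d^*+1}$. The integral is over a circle around zero with radius in $(1,a_J)$. All these functions are analytic near $[-1,1]$. Smooth cut-off functions now give $m_0$, $\chi$ and $\omega$. □

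### 4.5 Proof of Theorem 1

**a)** In the *first step* we pass to independent data. Replace the pairs $(\bar X_i,\bar Y_i)$ by independent copies one at a time, beginning with the last. By Definition 3 and (A4), this changes their joint law by at most $nc_1e^{-c_2N_n}\le c/n$ in total variation. The $L_2$ error is at most $4L^2$. So at a cost of $c/n$ we may assume that these pairs are independent.

In the *second step* we condition on the first $n'$ pairs. We use that $\mathbf E(B+1)^{-1}\le1/(n'u)$ if $B$ is binomial with parameters $n'$ and $u>0$.

If $x\in\hat A$ occurs $B$ times in the second half, the conditional mean squared error at $x$ is at most $2L^2/(B+1)$. So $\hat A$ contributes at most $2L^2\hat k/n'$ to the expected $L_2$ error.

Let $\delta=\mathbf P_X(\mathbb R^d\setminus\hat A)$, and let $B$ now count the pairs of the second half outside $\hat A$. Given $B$, these pairs are an independent sample from the law of $(X,Y)$ conditioned on $X\notin\hat A$. This law again has regression function $m$. By (4) and Jensen's inequality, the complement of $\hat A$ contributes at most
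$$c\cdot n^\epsilon\cdot\delta\cdot\mathbf E(B+1)^{-(1-\gamma)}\le c\cdot n^\epsilon\cdot\frac{(n'\delta)^\gamma}{n'}.$$

In the *third step* we bound $\delta$. For a set $I\subseteq\{1,\dots,n'\}$ with $j\ge1$ elements, let $\delta_I$ be the $\mathbf P_X$-mass outside $\{\bar X_i:i\in I\}$. Let $n_I$ be the number of design points of the first half outside this set. Given $(\bar X_i)_{i\in I}$, the variable $n_I$ is binomial with mean $\mu=(n'-j)\delta_I$. By Chernoff's bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}$. Distinguishing whether or not $\mu>16j\log n$, we get
$$\mathbf P\{n'\delta_I>2n_I+17j\log n\}\le n^{-2j}.$$
The sum over all $I$ is at most $2/n$. Outside the corresponding event, the definition of $\hat k$ gives
$$(n'\delta)^\gamma\le2n_{\hat k}^\gamma+17\hat k\log n\le19\hat k\log n.$$
Together, the first three steps yield
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\cdot(\log n)^3\cdot n^{\epsilon-1}\cdot\mathbf E\hat k. \tag{13}$$

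In the *fourth step* we bound $\mathbf E\hat k$. Let $0<\alpha<c_2/h(\mathcal M)$. For large $k$, the number $s=\lfloor(\alpha/c_2)\log k\rfloor$ satisfies $R_s(\mathcal M)\le k$. By (5) and (A4),
$$T(k)\le c\cdot k^{-\alpha}\qquad(k\in\mathbb N).$$
If $h(\mathcal M)=\infty$, we use this bound with $\alpha=0$.

Since $n_k$ is nonincreasing, $\hat k\le\max\{k,\lceil n_k^\gamma\rceil\}$ for every $k$. No set of $k$ points contains more observations of the first half than $A_k$, so $\mathbf En_k\le nT(k)$. By Jensen's inequality,
$$\mathbf E\hat k\le k+1+(c\,n\,k^{-\alpha})^\gamma.$$
The choice $k=\lceil n^{\gamma/(1+\alpha\gamma)}\rceil$ gives $\mathbf E\hat k\le c\,n^{d^*/(2p+\alpha d^*+d^*)}$. Insert this in (13). Since $\epsilon$ is arbitrary and $\alpha$ may approach $c_2/h(\mathcal M)$, part a) follows.

**b)** We use the construction of Subsections 4.3 and 4.4 with $\theta=\epsilon/3$. Set $\alpha=c_2/\log b$, so that $2p_*=2p+\alpha d^*$. Let $K=b^\ell$ for a large integer $\ell$ to be chosen below.

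In the *first step* we define a finite family of time series. We have $D_\ell=\{\cos(2\pi i/K):i\in\mathbb Z\}$. Let $\mathcal U$ be the set of all $u\in[1/4,3/4]^{d^*}$ whose coordinates have the form $\cos((2i+1)\pi/K)$. These coordinates belong to $D_{\ell+1}$ and interlace with $D_\ell$. For large $K$ they are at distance at least $1/K$ from $D_\ell$, and $|\mathcal U|\ge cK^{d^*}$.

Fix a $C^\infty$ function $\phi$ with support in $(-1,1)^{d^*}$, $0\le\phi\le1$ and $\phi(0)=1$. For $\nu\in\{-1,1\}^{\mathcal U}$ set
$$g_\nu(w)=K^{-p}\sum_{u\in\mathcal U}\nu_u\cdot\phi(K(w-u)).$$
The summands have disjoint supports in $[0,1]^{d^*}$, and
$$\text{no point of these supports has a coordinate in } D_\ell. \tag{14}$$

For large $K$, Lemma 2 applies to $g_\nu$. Write $\mathbf P_\nu$ for the resulting law, $\mathbf P_\nu^n$ for the law of the sample, and $m_\nu=m_{g_\nu}$. The derivatives of $g_\nu$ up to order $q$, and the Hölder constants of those of order $q$, are bounded uniformly in $K$ and $\nu$. By Lemma 2 c), all $m_\nu$ are $(p,C)$-smooth with one constant $C$. Together with Lemma 2 a), this gives (A1)–(A5) with constants not depending on $K$ or $\nu$.

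In the *second step* we find atoms of the design. Fix $u\in\mathcal U$ and set $t^*=J-1+d^*(\ell+1)$. Suppose that $Q_0=0$ and $\xi_1=\dots=\xi_{t^*}=1$. Each residue class then has an even number of waiting steps, so $W_{J-d^*}=\dots=W_{J-1}=1$. After that, each class has $\ell+1$ branching steps, and these can lead through the values
$$f_\ell(u^{(i)}),\ f_{\ell-1}(u^{(i)}),\ \dots,\ f_0(u^{(i)})=u^{(i)}\qquad(i=1,\dots,d^*).$$
At each of these steps the old value lies in $D_\ell$. By (10) and (14), the required new value has probability at least $1/b$.

The window ending at time $t^*$ is then a point $x_u$ which does not depend on $\nu$. The points $x_u$ are distinct, and stationarity gives
$$\mathbf P_\nu\{X_1=x_u\}\ge c\cdot(\lambda/b)^{d^*\ell},\qquad m_\nu(x_u)=m_0(x_u)+\lambda K^{-p}\nu_u. \tag{15}$$

In the *third step* we compare $\nu$ with the vector $\nu^u$ obtained by changing the sign of $\nu_u$. Let $\tau$ be the last zero of $Q$ at or before time $0$. By (12) we have $\mathbf E|\tau|\le c$. By (11), the sample is a function of $(\xi_t)_{t\in\mathbb Z}$ and of the indices $I_t$ at the branching times in $(\tau,n+d]$. Neither this function nor the law of $\xi$ depends on $\nu$.

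The distributions (10) under $\nu$ and $\nu^u$ agree unless $(W_{t-d^*},\dots,W_{t-1})$ lies in the support of the summand belonging to $u$. In that case their divergence is at most their $\chi^2$-distance, which is at most $cK^{-2p}$. We condition on $\xi$, apply the chain rule for the divergence, and sum over $u$. Using (14) and Lemma 2 b), we get
$$\sum_{u\in\mathcal U}\mathrm{KL}(\mathbf P_\nu^n,\mathbf P_{\nu^u}^n)\le cK^{-2p}\big(\mathbf E|\tau|+(n+d)\,\mathbf P_\nu\{W_0\notin D_\ell\}\big)\le cK^{-2p}\big(1+nK^{-\alpha d^*}\big).$$

Let $\ell$ be minimal with $K^{2p_*+d^*}\ge c_4n$, where $c_4$ is a sufficiently large constant. For large $n$, the average of these divergences over $u$ is then at most $1/2$. By the inequalities of Pinsker and Jensen,
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\mathrm{TV}(\mathbf P_\nu^n,\mathbf P_{\nu^u}^n)\le\frac12\qquad\text{for every }\nu. \tag{16}$$

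In the *last step* we let $\hat m$ be any estimate. By (15),
$$\mathbf E_\nu|\hat m(x_u)-m_\nu(x_u)|^2+\mathbf E_{\nu^u}|\hat m(x_u)-m_{\nu^u}(x_u)|^2\ge2\lambda^2K^{-2p}\big(1-\mathrm{TV}(\mathbf P_\nu^n,\mathbf P_{\nu^u}^n)\big).$$
Average over $\nu$, sum over $u$, and use (15) and (16). This yields
$$\max_\nu\mathbf E_\nu\int|\hat m(x)-m_\nu(x)|^2\,\mathbf P_X(dx)\ge c\cdot(\lambda/b)^{d^*\ell}\cdot K^{d^*-2p}=c\cdot K^{-2p_*}\cdot K^{-2\theta d^*/\log b}.$$
Here $K\le c\,n^{1/(2p_*+d^*)}$, and in particular $K^{d^*}\le cn$. Since $2\theta/\log b\le3\theta=\epsilon$, the right-hand side is at least $c\cdot n^{-2p_*/(2p_*+d^*)-\epsilon}$. □
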